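\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs,geometry,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assum}{Assumption}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fB}{\mathbf{B}}
\newcommand{\fQ}{\mathbf{Q}}
\newcommand{\fR}{\mathbf{R}}
\newcommand{\fS}{\mathbf{S}}
\newcommand{\fq}{\mathbf{q}}
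\newcommand{\frho}{\boldsymbol{\rho}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Optimal strategies and Riccati--Volterra equations:\\ A short proof by freezing the forward state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of two theorems of Hamaguchi and Wang on linear-quadratic control of stochastic Volterra integral equations. The first characterizes causal feedback optimal strategies through a Riccati--Volterra equation and a backward equation. The second identifies the strongly regular solvability of the Riccati--Volterra equation with the uniform convexity of the cost. We keep the original assumptions: deterministic square-integrable kernels, possibly singular and of non-convolution type, a uniform local smallness condition on the diffusion kernels, and a running cost with bounded, possibly indefinite, deterministic weights. The Riccati--Volterra equation is read off from the value functional by one estimate on short intervals. Neither Lyapunov--Volterra equations nor an iteration of strategies is needed.
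\end{abstract}

\noindent\textbf{Keywords:} Stochastic Volterra integral equation; causal feedback; dynamic programming; Riccati--Volterra equation.

\noindent\textbf{2020 Mathematics Subject Classification}: 60H20; 49N10; 93E20; 93B52.

\section{Introduction}

In a linear-quadratic (LQ) control problem one minimizes a quadratic cost along the trajectories of a linear system. The system considered here is the stochastic Volterra integral equation (SVIE)
\begin{equation}\label{state}
\begin{split}
X(t)=x(t)&+\int_{t_0}^t\{A(t,r)X(r)+B(t,r)u(r)+b(t,r)\}\dd r\\
&+\int_{t_0}^t\{C(t,r)X(r)+D(t,r)u(r)+\sigma(t,r)\}\dd W(r),\qquad t\in(t_0,T),
\end{split}
\end{equation}
with control $u$ and deterministic free term $x$. The cost is
\begin{equation}\label{cost}
J(t_0,x;u)=\bE\int_{t_0}^T\{\ip{QX}{X}+2\ip{SX}{u}+\ip{Ru}{u}+2\ip{q}{X}+2\ip{\rho}{u}\}\dd t .
\end{equation}

For stochastic differential equations (SDEs) the subject goes back to Wonham \cite{Wo}. In that setting, Sun and Yong \cite{SY} related closed-loop optimality to regular solutions of the Riccati equation, and Sun, Li and Yong \cite{SLY} related uniform convexity to strongly regular solutions. For Volterra equations, the current state does not carry enough information for a feedback. One adds the \emph{forward state} $\Theta(s,t)$, obtained by stopping at time $t$ the integrals that define $X(s)$; see \cite{PY,VZ}. Hamaguchi and Wang \cite{HW1,HW2} studied the \emph{causal feedback strategies}
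\begin{equation}\label{feedback}
u(t)=\Xi(t)X(t)+\int_t^T\Gamma(s,t)\Theta(s,t)\dd s+v(t).
\end{equation}
Under Assumption~\ref{assum} below, they proved the following.
\begin{itemize}
\item[(i)] An optimal strategy exists if and only if the Riccati--Volterra equation has a regular solution and the solution of an associated backward equation satisfies a range and integrability condition. These two solutions describe all optimal strategies and the value functional (Theorem~\ref{main1}).
\item[(ii)] The Riccati--Volterra equation has a strongly regular solution if and only if the cost is uniformly convex (Theorem~\ref{main2}).
\end{itemize}
These are Theorems 5.3 and 6.5 in the April 2022 version of \cite{HW2}. Our purpose is to prove both more simply, under the same assumption.

The hard part of each theorem is to produce a solution of the Riccati--Volterra equation. In \cite{HW2} this rests on the theory of Lyapunov--Volterra equations from \cite{HW1}. For (i), the Lyapunov--Volterra equation of an optimal strategy is identified with the Riccati--Volterra equation through a resolvent formula and Lebesgue differentiation arguments. For (ii), an iteration of the type introduced by Kleinman \cite{Kl} gives a monotone sequence of Lyapunov--Volterra solutions, whose kernels are then shown to converge.

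We start instead from the value of the homogeneous problem. In both situations it is a bounded quadratic form $\ip{\cV^tx}{x}$. We cut $(t_0,T)$ into short intervals and restart the system on each of them \emph{from the same free term $x$}. By dynamic programming, the minimal costs of these short problems telescope to $\ip{\cV^{t_0}x}{x}$. On each interval the forward state may be frozen at $x$, and the resulting errors have a small sum. This leads to
\begin{equation}\label{bellman-intro}
\ip{\cV^{t_0}x}{x}=\int_{t_0}^T\min_{a\in\bR^\ell}h_t(\cV^t;x(t),x,a)\dd t,
\end{equation}
where $h$ is the explicit quadratic Hamiltonian \eqref{ham}. The right-hand side is visibly the form of a multiplication operator plus an integral operator, and their coefficients solve the Riccati--Volterra equation. One estimate thus serves both theorems, and the tools listed in the previous paragraph are all avoided.

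Defining the Riccati solution through the value functional is a known idea. For SDEs with random coefficients it was used by Tang \cite{Ta} and by Sun, Xiong and Yong \cite{SXY}; see also \cite{DWXZ}. Among works on SVIEs, the closest in spirit is that of Wang, Yong and Zhou \cite{WYZ}. They find a path-dependent Riccati equation by dynamic programming and the functional It\^o formula of \cite{VZ}, for bounded differentiable kernels and definite weights. Abi Jaber, Miller and Pham \cite{AMP} treat convolution kernels by a Markovian lift. Gong and Wang \cite{GW} allow a terminal cost for bounded kernels, and again represent the cost by a linear system of Lyapunov type. The contribution of the present paper is the freezing argument, which applies to singular kernels, and its use in both theorems. The auxiliary statements of Sections~\ref{sec-problem}--\ref{sec-cost} are variants of results in \cite{HW1,HW2}. We prove them in full, so that only textbook stochastic calculus and Hilbert space theory are assumed.

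Section~\ref{sec-problem} sets up the problem and solves the closed-loop system. Section~\ref{sec-prelim} contains an It\^o formula and the backward equation. In Section~\ref{sec-cost} we state the Riccati--Volterra equation and complete the square in the cost. Section~\ref{sec-value} gives the freezing estimate, from which (i) and (ii) are deduced in Sections~\ref{sec-opt} and~\ref{sec-strong}.

\subsection*{Notation}

We fix $T<\infty$ and a one-dimensional Brownian motion $W$ with augmented filtration $\bF=(\cF_t)$. The symbol $\bS^d$ stands for the symmetric $d\times d$ matrices, $N^\dagger$ for the Moore--Penrose pseudoinverse of a matrix $N$, and $\mathscr R(N)$ for its range. Put
\[
H=L^2(0,T;\bR^d),\qquad\triangle=\{(s,t):0<t<s<T\},\qquad\square=\{(s_1,s_2,t):0<t<s_1\wedge s_2,\ s_1\vee s_2<T\}.
\]
The inner products of Euclidean spaces and of $H$ are written $\ip\cdot\cdot$. We write $\|f\|$ for the $L^2$-norm in all the variables of $f$, including $\omega$. In $\|f\|_I$ the time variable (the second one, for a kernel) is restricted to the interval $I$. The constant $c$ may change from line to line. It never depends on the initial time, the free term, the control or a partition.

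Kernels on $\triangle$ are extended by zero to $(0,T)^2$, and $f_t:=f(\cdot,t)$. A kernel with values in $\bR^{d\times m}$ gives operators $f_t:\bR^m\to H$, with $f_t^*\theta=\int_t^Tf(s,t)^\top\theta(s)\dd s$. For the $\bR^{\ell\times d}$-valued feedback kernels we write instead $\Gamma_t\theta=\int_t^T\Gamma(s,t)\theta(s)\dd s$. We use the following spaces, where the subscript $\bF$ means joint measurability together with progressive measurability in the time variable.
\begin{itemize}
\item $L^2_\bF(t_0,T;\bR^m)$ and $L^2_\bF(\triangle;\bR^m)$ consist of the square-integrable processes.
\item $L^{2,1}_\bF(\triangle;\bR^m)$ is defined by $\|f\|_{2,1}^2:=\bE\int_0^T(\int_0^s|f(s,t)|\dd t)^2\dd s<\infty$.
\item $\mathscr L^2(\triangle)$ consists of the deterministic kernels $f$ with $\esssup_t\|f_t\|<\infty$ such that, for each $\ep>0$, some finite partition of $(0,T)$ into intervals $I$ satisfies $\esssup_{t\in I}\int_I|f(s,t)|^2\dd s<\ep$ for all $I$.
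\end{itemize}

\section{LQ stochastic Volterra control problems}\label{sec-problem}

The state takes values in $\bR^d$ and the control in $\bR^\ell$. The following assumption, which is that of \cite{HW2}, is in force throughout.

\begin{assum}\label{assum}
The matrix-valued coefficients are deterministic, with $A,B\in L^2(\triangle)$, $C,D\in\mathscr L^2(\triangle)$ and $Q,S,R\in L^\infty(0,T)$, and $Q,R$ are symmetric. Moreover $b\in L^{2,1}_\bF(\triangle;\bR^d)$, $\sigma\in L^2_\bF(\triangle;\bR^d)$, $q\in L^2_\bF(0,T;\bR^d)$ and $\rho\in L^2_\bF(0,T;\bR^\ell)$.
\end{assum}

We abbreviate
\[
Z=\begin{pmatrix}X\\u\end{pmatrix},\qquad K=(A,B),\qquad L=(C,D),\qquad M=\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix}.
\]
The controls form the space $\cU(t_0,T)=L^2_\bF(t_0,T;\bR^\ell)$. The input conditions are the pairs $(t_0,x)\in\cI=[0,T)\times H$; the values of $x$ on $(0,t_0)$ play no role. \emph{Problem (SVC)} is to minimize $J(t_0,x;\cdot)$ over $\cU(t_0,T)$, and $V(t_0,x)$ is the infimum. For the \emph{homogeneous problem}, in which $b,\sigma,q,\rho$ vanish, we write $J^0$ and $V^0$.

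An \emph{It\^o field} from time $t_0$ with data $(\xi,\beta,\gamma)$ is a process
\begin{equation}\label{field}
Y(s,t)=\xi(s)+\int_{t_0}^t\beta(s,r)\dd r+\int_{t_0}^t\gamma(s,r)\dd W(r),\qquad s\in(0,T),\ t\in[t_0,T],
\end{equation}
where $\xi\in L^2(\cF_{t_0};H)$, $\beta\in L^{2,1}_\bF(\triangle;\bR^d)$ and $\gamma\in L^2_\bF(\triangle;\bR^d)$. We take a jointly measurable version that is continuous in $t$, and put $Y_t=Y(\cdot,t)$. Doob's inequality gives
\begin{equation}\label{doob}
\bE\int_0^T\sup_t|Y(s,t)|^2\dd s\le c\,(\|\xi\|^2+\|\beta\|_{2,1}^2+\|\gamma\|^2).
\end{equation}
The forward state $\Theta$ is the It\^o field with data $(x,KZ+b,LZ+\sigma)$, where $(KZ)(s,t)=K(s,t)Z(t)$. Equation \eqref{state} then reads $X(t)=\Theta(t,t)$.

\begin{defi}
The space of \emph{causal feedback strategies} is
\[
\cS=L^\infty(0,T;\bR^{\ell\times d})\times L^2(\triangle;\bR^{\ell\times d})\times\cU(0,T).
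\]
The \emph{outcome} of $(\Xi,\Gamma,v)\in\cS$ at $(t_0,x)$ is the control $u$ in the square-integrable solution $Z$ of the closed-loop system \eqref{state}, \eqref{feedback}. A strategy is \emph{optimal} if, at every $(t_0,x)\in\cI$, its outcome costs no more than the outcome of any other strategy.
\end{defi}

Every control $u$ is the outcome of $(0,0,u)$. Hence a strategy is optimal exactly when, for every $(t_0,x)$, its outcome minimizes $J(t_0,x;\cdot)$ over $\cU(t_0,T)$.

To see that outcomes are well defined, let $\cZ=L^2_\bF(0,T;\bR^{d+\ell})$. For $Z\in\cZ$, let $Y^Z$ be the It\^o field from time $0$ with data $(0,KZ,LZ)$. For an interval $I$ put
\[
\delta(I)=\|K\|_I+\esssup_{t\in I}\Bigl(\int_I|L(s,t)|^2\dd s\Bigr)^{1/2},\qquad\delta_0=\delta((0,T))<\infty.
\]
By Assumption~\ref{assum}, there are finite partitions with $\max_I\delta(I)$ as small as we like, and refining a partition does not increase this maximum. If $Z$ vanishes outside $I$, the Cauchy--Schwarz inequality and the It\^o isometry give
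\begin{equation}\label{small}
\Bigl(\bE\int_I|Y^Z(t,t)|^2\dd t\Bigr)^{1/2}\le\delta(I)\|Z\|,\qquad\sup_t\|Y^Z_t\|\le\delta_0\|Z\|.
\end{equation}
Given $(\Xi,\Gamma)$, define
\[
(\cT Z)(t)=\bigl(Y^Z(t,t),\ \Xi(t)Y^Z(t,t)+\Gamma_tY^Z_t\bigr).
\]

\begin{lemm}\label{forward}
Let $(\Xi,\Gamma,v)\in\cS$. Then $\cT$ is bounded and $\mathrm{id}-\cT$ is invertible on $\cZ$. For all $t_0\in[0,T)$ and $x\in L^2(\cF_{t_0};H)$, the closed-loop system has a unique solution. It is linear in $(x,b,\sigma,v)$, and
\[
\|Z\|\le c\,(\|x\|+\|b\|_{2,1}+\|\sigma\|+\|v\|),
\]
where $c$ depends only on $K,L,\Xi,\Gamma$.
\end{lemm}

\begin{proof}
If $Z$ vanishes outside $I$, then $\cT Z$ vanishes to the left of $I$, and \eqref{small} gives
\[
\|\cT Z\|_I\le\{(1+\|\Xi\|_\infty)\delta(I)+\delta_0\|\Gamma\|_I\}\|Z\|.
\]
The choice $I=(0,T)$ shows that $\cT$ is bounded. For a fine enough partition, $\cT$ is block lower triangular with diagonal blocks of norm less than one. So $\mathrm{id}-\cT$ has a bounded, block lower triangular inverse.

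Let $Y$ be the It\^o field from $t_0$ with data $(x,b,\sigma)$. Put $f(t)=(Y(t,t),\Xi(t)Y(t,t)+\Gamma_tY_t+v(t))$ for $t>t_0$, and $f(t)=0$ otherwise. The closed-loop system says that $Z$, extended by zero to $(0,t_0)$, solves $Z=\cT Z+f$. Including $t_0$ in the partition, we see that $(\mathrm{id}-\cT)^{-1}f$ does vanish on $(0,t_0)$. The bound follows from \eqref{doob}.
\end{proof}

Taking $\Xi=\Gamma=0$ gives the well-posedness of \eqref{state}. Also, for fixed $(\Xi,\Gamma)$ and $(t_0,x)$, the map $u\mapsto u-\Xi X-\Gamma\Theta$ is a bijection of $\cU(t_0,T)$, where $(\Gamma\Theta)(t)=\Gamma_t\Theta_t$. Its inverse sends $v$ to the outcome of $(\Xi,\Gamma,v)$.

\section{Preliminaries}\label{sec-prelim}

\subsection{Quadratic functionals of It\^o fields}

\begin{defi}
The space $\Pi$ consists of the pairs $P=(P^{(1)},P^{(2)})$ such that $P^{(1)}\in L^\infty(0,T;\bS^d)$, the function $P^{(2)}:\square\to\bR^{d\times d}$ satisfies $P^{(2)}(s_1,s_2,t)=P^{(2)}(s_2,s_1,t)^\top$ and is absolutely continuous in $t$ with derivative $\dot P^{(2)}$, and
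\[
\bar P(s_1,s_2):=|P^{(2)}(s_1,s_2,s_1\wedge s_2)|+\int_0^{s_1\wedge s_2}|\dot P^{(2)}(s_1,s_2,t)|\dd t
\]
belongs to $L^2((0,T)^2)$.
\end{defi}

For $P\in\Pi$, $y\in\bR^d$ and $\theta\in H$, put
\begin{align*}
(\cP^t\theta)(s)&=\mathbf 1_{\{s>t\}}\Bigl\{P^{(1)}(s)\theta(s)+\int_t^TP^{(2)}(s,r,t)\theta(r)\dd r\Bigr\},\\
p_t(y,\theta)&=\ip{P^{(1)}(t)y}{y}+2\int_t^T\ip{P^{(2)}(s,t,t)y}{\theta(s)}\dd s-\int_t^T\!\!\int_t^T\ip{\dot P^{(2)}(s_1,s_2,t)\theta(s_2)}{\theta(s_1)}\dd s_1\dd s_2.
\end{align*}
Since $|P^{(2)}(s_1,s_2,t)|\le\bar P(s_1,s_2)$, the operators $\cP^t$ on $H$ are uniformly bounded, and they are self-adjoint. The same bound shows that $(s,t)\mapsto(\cP^t\beta_t)(s)$ is defined a.e.\ and lies in $L^{2,1}_\bF$ whenever $\beta\in L^{2,1}_\bF$. For such $\beta$, a bracket $\ip{\beta_t}{Y_t}$ means $\int_t^T\ip{\beta(s,t)}{Y(s,t)}\dd s$.

\begin{lemm}\label{ito}
For $P\in\Pi$ and an It\^o field \eqref{field},
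\[
\bE\int_{t_0}^Tp_t(Y(t,t),Y_t)\dd t=\bE\ip{\cP^{t_0}\xi}{\xi}+\bE\int_{t_0}^T\{2\ip{\cP^t\beta_t}{Y_t}+\ip{\cP^t\gamma_t}{\gamma_t}\}\dd t,
\]
and all the integrals converge absolutely.
\end{lemm}

\begin{proof}
Apply It\^o's formula in $t$ to
\[
\ip{P^{(1)}(s)Y(s,t)}{Y(s,t)}\ \text{on }[t_0,s],\qquad\ip{P^{(2)}(s_1,s_2,t)Y(s_2,t)}{Y(s_1,t)}\ \text{on }[t_0,s_1\wedge s_2].
\]
Define $m\ge0$ by
\[
m(s)^2=\bE\Bigl[\sup_t|Y(s,t)|^2+\Bigl(\int_{t_0}^T|\beta(s,t)|\dd t\Bigr)^2+\int_{t_0}^T|\gamma(s,t)|^2\dd t\Bigr].
\]
Then $m\in L^2(0,T)$ by \eqref{doob}. The boundary terms, the total variations of the drift terms and the square roots of the quadratic variations have expectations at most $c\,m(s)^2$ in the first formula, and at most $c\,\bar P(s_1,s_2)m(s_1)m(s_2)$ in the second. So the stochastic integrals have mean zero for a.e.\ $s$ and $(s_1,s_2)$, and Fubini's theorem applies.

Take expectations, integrate over $s\in(t_0,T)$ and over $(s_1,s_2)\in(t_0,T)^2$, and add. By symmetry, the terminal values on $\{s_1>s_2\}$ and on $\{s_1<s_2\}$ contribute equally. The terminal values and the $\dot P^{(2)}$-term together form the left-hand side. The other terms form the right-hand side.
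\end{proof}

Taking $P=(I_d,0)$ and polarizing, we obtain for two It\^o fields
\begin{equation}\label{product}
\bE\int_{t_0}^T\ip{Y(t,t)}{Y'(t,t)}\dd t=\bE\int_{t_0}^T\{\ip{\xi(t)}{\xi'(t)}+\ip{\beta_t}{Y'_t}+\ip{Y_t}{\beta'_t}+\ip{\gamma_t}{\gamma'_t}\}\dd t.
\end{equation}

\subsection{Type-II EBSVIEs}

Let $(\Xi,\Gamma,0)\in\cS$, $\chi\in L^{2,1}_\bF(\triangle;\bR^d)$ and $\psi\in L^2_\bF(0,T;\bR^d)$. The Type-II extended backward SVIE (EBSVIE) of \cite{HW1} can be written as
\begin{equation}\label{ebsvie}
\begin{dcases}
\mathrm d\eta(s,t)=-\{\chi(s,t)+\Gamma(s,t)^\top k_2(t)\}\dd t+\zeta(s,t)\dd W(t),&(s,t)\in\triangle,\\
\eta(t,t)=\psi(t)+k_1(t)+\Xi(t)^\top k_2(t),\\
k(t)=(k_1(t),k_2(t))=K_t^*\eta_t+L_t^*\zeta_t .
\end{dcases}
\end{equation}
An \emph{adapted solution} is a pair $(\eta,\zeta)$ satisfying these relations, with $\eta$ an It\^o field from time $0$ and $\zeta\in L^2_\bF(\triangle;\bR^d)$. For any pair in these classes, $K^*\eta+L^*\zeta$ belongs to $\cZ$ by \eqref{doob}.

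\begin{lemm}\label{backward}
Equation \eqref{ebsvie} has a unique adapted solution.
\end{lemm}

\begin{proof}
Given $k\in\cZ$, the first two lines determine a unique pair $(\eta,\zeta)$. Indeed, they say that
\[
\psi(s)+k_1(s)+\Xi(s)^\top k_2(s)+\int_0^s\{\chi(s,t)+\Gamma(s,t)^\top k_2(t)\}\dd t=\eta(s,0)+\int_0^s\zeta(s,t)\dd W(t).
\]
The left-hand side is $\cF_s$-measurable and square-integrable in $(s,\omega)$, so martingale representation in $L^2(\cF_T;H)$ gives $\eta(\cdot,0)$ and $\zeta$.

It remains to find a fixed point of the affine map $k\mapsto K^*\eta+L^*\zeta$. Its linear part is obtained by setting $\chi=\psi=0$. In that case, \eqref{product} applied to $\eta$ and $Y^Z$ reads
\[
\bE\int_0^T\ip{k}{\cT Z}\dd t=\bE\int_0^T\ip{K_t^*\eta_t+L_t^*\zeta_t}{Z(t)}\dd t,\qquad Z\in\cZ.
\]
The linear part is therefore $\cT^*$, and $\mathrm{id}-\cT^*$ is invertible by Lemma~\ref{forward}.
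\end{proof}

\section{Representation of the cost functional}\label{sec-cost}

Let $(\cV^t)$ be a uniformly bounded, weakly measurable family of self-adjoint operators on $H$ such that $\cV^t\theta$ vanishes on $(0,t)$. We call such a family \emph{admissible}; an example is $(\cP^t)$ for $P\in\Pi$. We attach to it the coefficients
\begin{equation}\label{bold}
\begin{pmatrix}\fQ&\fS^\top\\\fS&\fR\end{pmatrix}(t)=M(t)+L_t^*\cV^tL_t,\qquad\fB(s,t)=(\cV^tB_t)(s)^\top .
\end{equation}
Then $\fQ,\fS,\fR$ are bounded. As $H$ is separable, $t\mapsto\cV^tK_t$ is measurable, and it is square-integrable. Thus $\fB$ and $(\cV^tA_t)(s)$ are kernels in $L^2(\triangle)$. We treat $\fB$ as a feedback kernel, so that $\fB_t\theta=B_t^*\cV^t\theta$.

The \emph{Riccati--Volterra equation} for $P\in\Pi$ is
\begin{equation}\label{riccati}
\begin{dcases}
P^{(1)}(t)=\fQ(t)-\fS(t)^\top\fR(t)^\dagger\fS(t),\\
P^{(2)}(s,t,t)=P^{(2)}(t,s,t)^\top=(\cV^tA_t)(s)-\fB(s,t)^\top\fR(t)^\dagger\fS(t),\\
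\dot P^{(2)}(s_1,s_2,t)=\fB(s_1,t)^\top\fR(t)^\dagger\fB(s_2,t),
\end{dcases}
\qquad\text{with }\cV^t=\cP^t,
\end{equation}
a.e.\ on $(0,T)$, $\triangle$ and $\square$, respectively. This is the equation of \cite{HW2}, where $(\cP^tA_t)(s)$ is written $(P\rtimes A)(s,t)$ and $D_t^*\cP^tC_t$ is written $(D^\top\ltimes P\rtimes C)(t)$.

\begin{defi}
A solution of \eqref{riccati} is \emph{regular} if $\fR\ge0$, $\mathscr R(\fS(t))\subset\mathscr R(\fR(t))$ and $\mathscr R(\fB(s,t))\subset\mathscr R(\fR(t))$ a.e., and
\[
\check\Xi:=-\fR^\dagger\fS\in L^\infty(0,T),\qquad\check\Gamma:=-\fR^\dagger\fB\in L^2(\triangle).
\]
It is \emph{strongly regular} if $\fR\ge\lambda I_\ell$ a.e.\ for some $\lambda>0$, which implies that it is regular.
\end{defi}

For a self-adjoint operator $\cV$ on $H$, define the Hamiltonian
\begin{equation}\label{ham}
h_t(\cV;y,\theta,a)=\ip{(M(t)+L_t^*\cV L_t)z}{z}+2\ip{\cV\theta}{K_tz},\qquad z=(y,a)\in\bR^{d+\ell},\ \theta\in H.
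\end{equation}
The next lemma reduces \eqref{riccati} to a scalar identity.

\begin{lemm}\label{algebra}
Let $(\cV^t)$ be admissible, and suppose that $(\Xi,\Gamma,0)\in\cS$ satisfies
\begin{equation}\label{gain}
\fR\Xi=-\fS,\qquad\fR\Gamma=-\fB\qquad\text{a.e.}
\end{equation}
Then the three formulas in \eqref{riccati}, evaluated with $\cV^t$, define an element $P\in\Pi$, and
\begin{equation}\label{square}
h_t(\cV^t;y,\theta,a)=p_t(y,\theta)+\ip{\fR(t)w}{w},\qquad w=a-\Xi(t)y-\Gamma_t\theta.
\end{equation}
Suppose in addition that $\fR\ge0$ a.e.\ and that
\begin{equation}\label{bellman}
\ip{\cV^{t_0}x}{x}=\int_{t_0}^Th_t\bigl(\cV^t;x(t),x,\Xi(t)x(t)+\Gamma_tx\bigr)\dd t\qquad\text{for all }(t_0,x)\in\cI.
\end{equation}
Then $\cP^t=\cV^t$ for all $t$, and $P$ is a regular solution of \eqref{riccati}.
\end{lemm}

\begin{proof}
By \eqref{gain} and $\fR\fR^\dagger\fR=\fR$, the three right-hand sides are
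\[
\fQ-\Xi^\top\fR\Xi,\qquad(\cV^tA_t)(s)-\Gamma(s,t)^\top\fR(t)\Xi(t),\qquad\Gamma(s_1,t)^\top\fR(t)\Gamma(s_2,t).
\]
The first is bounded and symmetric, and the second is in $L^2(\triangle)$. The third has the required symmetry, and its $L^1$-norm in $t$ is at most $c\,\|\Gamma(s_1,\cdot)\|\,\|\Gamma(s_2,\cdot)\|$. Integrating it backwards from $t=s_1\wedge s_2$ gives $P\in\Pi$. With $\bar a=\Xi y+\Gamma_t\theta$, we have
\begin{align*}
p_t(y,\theta)&=\ip{\fQ y}{y}+2\ip{\cV^tA_ty}{\theta}-\ip{\fR\bar a}{\bar a},\\
h_t(\cV^t;y,\theta,a)&=\ip{\fQ y}{y}+2\ip{\cV^tA_ty}{\theta}+\ip{\fR a}{a}+2\ip{\fS y+\fB_t\theta}{a}.
\end{align*}
Since $\fS y+\fB_t\theta=-\fR\bar a$, this proves \eqref{square}.

The right-hand side of \eqref{bellman} is thus $\int_{t_0}^Tp_t(x(t),x)\dd t$. This equals $\ip{\cP^{t_0}x}{x}$ by Lemma~\ref{ito} with $\beta=\gamma=0$. Hence $\cP^t=\cV^t$, and $P$ solves \eqref{riccati}. The range conditions follow from \eqref{gain}. Finally, $\check\Xi=\fR^\dagger\fR\Xi\in L^\infty$ and $\check\Gamma=\fR^\dagger\fR\Gamma\in L^2$, because $\fR^\dagger\fR$ is an orthogonal projection.
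\end{proof}

Now let $P$ be a regular solution. Put
\[
\fq(t)=q(t)+C_t^*\cP^t\sigma_t,\qquad\frho(t)=\rho(t)+D_t^*\cP^t\sigma_t.
\]
Let $(\eta,\zeta)$ be the adapted solution of \eqref{ebsvie} with
\begin{equation}\label{data}
(\Xi,\Gamma)=(\check\Xi,\check\Gamma),\qquad\chi(s,t)=(\cP^tb_t)(s)+\check\Gamma(s,t)^\top\frho(t),\qquad\psi=\fq+\check\Xi^\top\frho .
\end{equation}
Define $\kappa\in\cU(0,T)$ and $V_*$ by
\begin{align*}
\kappa(t)&=\frho(t)+k_2(t)=\rho(t)+D_t^*\cP^t\sigma_t+B_t^*\eta_t+D_t^*\zeta_t,\\
V_*(t_0,x)&=\ip{\cP^{t_0}x}{x}+2\int_{t_0}^T\ip{\bE\eta(s,t_0)}{x(s)}\dd s+\bE\int_{t_0}^T\{\ip{\cP^t\sigma_t}{\sigma_t}+2\ip{\eta_t}{b_t}+2\ip{\zeta_t}{\sigma_t}\}\dd t.
\end{align*}

\begin{prop}\label{completion}
Let $P$ be a regular solution, $(t_0,x)\in\cI$ and $u\in\cU(t_0,T)$, and put $w=u-\check\Xi X-\check\Gamma\Theta$. Then
\begin{equation}\label{costrep}
J(t_0,x;u)=V_*(t_0,x)+\bE\int_{t_0}^T\{\ip{\fR w}{w}+2\ip{\kappa}{w}\}\dd t.
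\end{equation}
Consequently, $u$ minimizes $J(t_0,x;\cdot)$ if and only if $\fR w+\kappa=0$ a.e.\ on $(t_0,T)$, a.s.
\end{prop}

\begin{proof}
Lemma~\ref{ito} for $\Theta$, combined with \eqref{cost}, gives
\begin{gather*}
J(t_0,x;u)=\ip{\cP^{t_0}x}{x}+\bE\int_{t_0}^T\{h_t(\cP^t;X,\Theta_t,u)-p_t(X,\Theta_t)+\ip{\cP^t\sigma_t}{\sigma_t}\}\dd t+2\Lambda,\\
\Lambda:=\bE\int_{t_0}^T\{\ip{\fq}{X}+\ip{\frho}{u}+\ip{\cP^tb_t}{\Theta_t}\}\dd t.
\end{gather*}
The pair $(\check\Xi,\check\Gamma)$ satisfies \eqref{gain}, so $h_t-p_t=\ip{\fR w}{w}$ by \eqref{square}. Next, \eqref{product} for $\eta$ and $\Theta$ gives
\begin{multline*}
\bE\int_{t_0}^T\{\ip{\fq+k_1+\check\Xi^\top\kappa}{X}+\ip{\cP^tb_t}{\Theta_t}+\ip{\kappa}{\check\Gamma_t\Theta_t}\}\dd t\\
=\bE\int_{t_0}^T\{\ip{\eta(t,t_0)}{x(t)}+\ip{k_1}{X}+\ip{k_2}{u}+\ip{\eta_t}{b_t}+\ip{\zeta_t}{\sigma_t}\}\dd t.
\end{multline*}
Substituting $\check\Xi X+\check\Gamma\Theta=u-w$ and $k_2=\kappa-\frho$, we get
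\[
\Lambda=\bE\int_{t_0}^T\{\ip{\eta(t,t_0)}{x(t)}+\ip{\eta_t}{b_t}+\ip{\zeta_t}{\sigma_t}+\ip{\kappa}{w}\}\dd t,
\]
and \eqref{costrep} follows. The last assertion holds because $\fR\ge0$ and $u\mapsto w$ is a bijection of $\cU(t_0,T)$.
\end{proof}

\begin{cor}\label{unique}
A regular solution of \eqref{riccati} satisfies $\ip{\cP^{t_0}x}{x}=V^0(t_0,x)$ on $\cI$. There is at most one such solution.
\end{cor}

\begin{proof}
In the homogeneous problem $\eta$, $\zeta$ and $\kappa$ vanish, so the identity follows from \eqref{costrep}. It determines the operators $\cP^t$, and these determine $P$ through \eqref{riccati}.
\end{proof}

\section{Representation of the value functional}\label{sec-value}

This section concerns the homogeneous problem. We assume the following condition, which will be checked separately for each main theorem.
\begin{itemize}
\item[(O)] For each $t\in[0,T)$ there is a linear map $H\ni x\mapsto u^{t,x}\in\cU(t,T)$ such that $u^{t,x}$ minimizes $J^0(t,x;\cdot)$ and $\|u^{t,x}\|\le c\|x\|$.
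\end{itemize}
By Lemma~\ref{forward}, $V^0(t,x)=J^0(t,x;u^{t,x})$ is then a quadratic form in $x|_{(t,T)}$, bounded uniformly in $t$. We write $V^0(t,x)=\ip{\cV^tx}{x}$ with $\cV^t$ self-adjoint, and set $\cV^T=0$.

\subsection{Dynamic programming}

\begin{lemm}\label{dpp}
Assume {\rm(O)}. Let $0\le t<\tau\le T$ and $x\in H$, and let $Z$ and $\Theta$ correspond to $(t,x)$ and to a control $u$ on $(t,\tau)$. The minimum of $J^0(t,x;\cdot)$ over all extensions of $u$ to $(t,T)$ is
\begin{equation}\label{dppeq}
\bE\int_t^\tau\ip{MZ}{Z}\dd r+\bE\ip{\cV^\tau\Theta_\tau}{\Theta_\tau}.
\end{equation}
Moreover, $t\mapsto\cV^t$ is weakly right-continuous. In particular, $(\cV^t)$ is admissible.
\end{lemm}

\begin{proof}
On $(\tau,T)$ the state solves \eqref{state} with initial time $\tau$ and free term $\Theta_\tau$. So it suffices to show, for $\tau<T$, that
\[
\min_{u\in\cU(\tau,T)}J^0(\tau,\xi;u)=\bE\ip{\cV^\tau\xi}{\xi},\qquad\xi\in L^2(\cF_\tau;H).
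\]
Let $\cU^\tau$ consist of the controls on $(\tau,T)$ adapted to the augmented filtration of $W(\cdot)-W(\tau)$. Let $(e_j)_{j\ge1}$ be an orthonormal basis of $L^2(\cF_\tau;\bR)$ with $e_1=1$. Independence of increments gives $\cU(\tau,T)=L^2(\cF_\tau;\bR)\otimes\cU^\tau$, as one sees on step processes. We may therefore expand $\xi=\sum_je_jx_j$ and $u=\sum_je_ju_j$, with $x_j\in H$ and $u_j\in\cU^\tau$.

Let $Z_j$ correspond to $(\tau,x_j)$ and $u_j$. By Lemma~\ref{forward} in the smaller filtration, $Z_j$ is independent of $\cF_\tau$. By linearity, $Z=\sum_je_jZ_j$. Hence
\begin{equation}\label{split}
J^0(\tau,\xi;u)=\sum_jJ^0(\tau,x_j;u_j)\ge\sum_j\ip{\cV^\tau x_j}{x_j}=\bE\ip{\cV^\tau\xi}{\xi}.
\end{equation}
For a deterministic $\xi$ and $u=u^{\tau,\xi}$ equality holds in \eqref{split}, so the component $u_1$ is optimal too. Thus every $x\in H$ has an optimal control in $\cU^\tau$ of norm at most $c\|x\|$. For general $\xi$, choose such a control $u_j$ for each $x_j$. Then $\sum_je_ju_j$ converges and gives equality in \eqref{split}.

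Finally, take $u=u^{t,x}$, so that \eqref{dppeq} equals $\ip{\cV^tx}{x}$. As $\tau\downarrow t$, we have $\|\Theta_\tau-x\|\le\delta_0\|Z\|_{(t,\tau)}\to0$ by \eqref{small}. Since $\cV^\tau$ is uniformly bounded, $\ip{\cV^\tau x}{x}\to\ip{\cV^tx}{x}$. Polarization gives weak right-continuity.
\end{proof}

\subsection{Freezing the forward state}

Fix $t_0\in[0,T)$. Choose finite partitions $\Delta_n$ of $(t_0,T)$ and numbers $\frac12\ge\ep_n\to0$ such that $\delta(I)+|I|\le\ep_n$ for all $I\in\Delta_n$. Fix also $x\in H$.

Let $u\in\cU(t_0,T)$. On each $I=(t,\tau)\in\Delta_n$, let $X^n$ be the state and $\Theta^I$ the forward state generated by $u|_I$ from the input condition $(t,x)$. Put $Z^n=(X^n,u)$ and
\[
J_n(u)=\sum_{I=(t,\tau)\in\Delta_n}\Bigl\{\bE\int_I\ip{MZ^n}{Z^n}\dd r+\bE\ip{\cV^\tau\Theta^I_\tau}{\Theta^I_\tau}-\ip{\cV^\tau x}{x}\Bigr\}.
\]
By Lemma~\ref{dpp}, each summand is at least $\ip{\cV^tx}{x}-\ip{\cV^\tau x}{x}$, with equality if $u=u^{t,x}$ on $I$. These lower bounds telescope, so
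\begin{equation}\label{telescope}
\min_uJ_n(u)=J_n(u_n)=\ip{\cV^{t_0}x}{x},\qquad\text{where }u_n:=u^{t,x}\text{ on each }(t,\tau)\in\Delta_n.
\end{equation}

We compare $J_n$ with functionals that involve no state equation. Let $\tau_n(r)$ be the right endpoint of the interval of $\Delta_n$ containing $r$, and put
\[
F_n(u)=\bE\int_{t_0}^Th_r(\cV^{\tau_n(r)};x(r),x,u(r))\dd r,\qquad F(u)=\bE\int_{t_0}^Th_r(\cV^r;x(r),x,u(r))\dd r.
\]

\begin{lemm}[Freezing estimate]\label{freeze}
Assume {\rm(O)}. There is a constant $c_0$, independent of $n$, $x$ and $u$, such that
\begin{equation}\label{freezeeq}
|J_n(u)-F_n(u)|\le c_0\ep_n(\|x\|^2+\|u\|^2).
\end{equation}
Moreover,
\begin{equation}\label{close}
\|X^n-x\|_{(t_0,T)}\le\ep_n\|Z^n\|,\qquad\|Z^n\|\le2(\|x\|+\|u\|),\qquad\sup_{r\in I}\|\Theta^I_r-x\|\le\delta_0\|Z^n\|_I.
\end{equation}
\end{lemm}

\begin{proof}
On $I$ we have $\Theta^I=x+Y^{\mathbf 1_IZ^n}$. So \eqref{small} gives the last inequality in \eqref{close}, and also $\|X^n-x\|_I\le\ep_n\|Z^n\|_I$. Squaring and summing over $I$ gives the first inequality. The second follows since $\ep_n\le\frac12$.

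For $I=(t,\tau)$ write $\Theta^I_\tau=x+\alpha+\mu$, where
\[
\alpha=\int_IK_rZ^n(r)\dd r,\qquad\mu=\int_IL_rZ^n(r)\dd W(r).
\]
Then $\|\alpha\|\le\ep_n\|Z^n\|_I$, $\|\mu\|\le\delta_0\|Z^n\|_I$ and $\bE\mu=0$. Expand the quadratic form, and use the It\^o isometry for $\bE\ip{\cV^\tau\mu}{\mu}$. The summand of $J_n(u)$ becomes
\[
\bE\int_Ih_r(\cV^\tau;X^n(r),x,u(r))\dd r+\bE\ip{\cV^\tau\alpha}{\alpha+2\mu}.
\]
The last term is at most $c\,\ep_n\|Z^n\|_I^2$ in modulus, and these bounds add up to $c\,\ep_n\|Z^n\|^2$. Replacing $X^n(r)$ by $x(r)$ changes $h_r$ by at most
\[
c\,|X^n(r)-x(r)|\,\bigl(|Z^n(r)|+|x(r)|+\|K_r\|\,\|x\|\bigr).
\]
By the Cauchy--Schwarz inequality and \eqref{close}, the integral of this over $\Omega\times(t_0,T)$ is at most $c\,\ep_n(\|x\|^2+\|u\|^2)$.
\end{proof}

To pass to the limit, order the Hamiltonians by powers of $a$:
\begin{align*}
h_r(\cV^{\tau_n(r)};x(r),x,a)&=\ip{\fR_n(r)a}{a}+2\ip{f_n(r)}{a}+g_n(r),\\
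h_r(\cV^r;x(r),x,a)&=\ip{\fR(r)a}{a}+2\ip{f(r)}{a}+g(r),\qquad f(r)=\fS(r)x(r)+\fB_rx.
\end{align*}
Here $\fR,\fS,\fB$ are given by \eqref{bold}, and $\fR_n(r)=R(r)+D_r^*\cV^{\tau_n(r)}D_r$ does not depend on $x$. We have $r<\tau_n(r)\to r$ for a.e.\ $r$. Weak right-continuity and the uniform bound on $\cV$ give
\begin{equation}\label{dominated}
(\fR_n,f_n,g_n)\to(\fR,f,g)\ \text{a.e.},\qquad|\fR_n|\le c,\qquad|f_n|^2+|g_n|\le c\,(|x(r)|^2+\|K_r\|^2\|x\|^2).
\end{equation}
The last bound is integrable in $r$. By dominated convergence and \eqref{freezeeq}, we conclude that
\begin{equation}\label{limit}
J_n(w_n)\to F(w)\qquad\text{whenever }w_n\to w\text{ in }\cU(t_0,T).
\end{equation}

\section{Optimal strategies and Riccati--Volterra equations}\label{sec-opt}

We can now prove the first main theorem.

\begin{theo}[Hamaguchi--Wang]\label{main1}
Under Assumption~\ref{assum}, an optimal causal feedback strategy for Problem (SVC) exists if and only if both of the following hold.
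\begin{itemize}
\item[(i)] Equation \eqref{riccati} has a regular solution $P\in\Pi$.
\item[(ii)] The process $\kappa$ obtained from the adapted solution of \eqref{ebsvie}, \eqref{data} satisfies $\kappa(t)\in\mathscr R(\fR(t))$ a.e., a.s., and $\check v:=-\fR^\dagger\kappa\in\cU(0,T)$.
\end{itemize}
When they hold, the optimal strategies are exactly the triplets
\begin{equation}\label{family}
(\hat\Xi,\hat\Gamma,\hat v)=(\check\Xi,\check\Gamma,\check v)+(I_\ell-\fR^\dagger\fR)(\tilde\Xi,\tilde\Gamma,\tilde v),\qquad(\tilde\Xi,\tilde\Gamma,\tilde v)\in\cS,
\end{equation}
and, for all $(t_0,x)\in\cI$,
\begin{equation}\label{value}
V(t_0,x)=V_*(t_0,x)-\bE\int_{t_0}^T\ip{\fR^\dagger\kappa}{\kappa}\dd t.
\end{equation}
\end{theo}

\begin{proof}
We begin with an observation. Given a regular solution, consider the linear system
\begin{equation}\label{three}
\fR\hat\Xi=-\fS,\qquad\fR\hat\Gamma=-\fB,\qquad\fR\hat v=-\kappa.
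\end{equation}
Since $\fR^\dagger\fR$ is the orthogonal projection onto $\mathscr R(\fR)$, this system has a solution in $\cS$ if and only if (ii) holds. Its solutions are then given by \eqref{family}. If a strategy satisfies the first two equations, then along any of its outcomes the process $w$ of Proposition~\ref{completion} obeys
\begin{equation}\label{Rw}
\fR w=\fR\{(\hat\Xi-\check\Xi)X+(\hat\Gamma-\check\Gamma)\Theta+\hat v\}=\fR\hat v.
\end{equation}
By that proposition, such a strategy is optimal if and only if it also satisfies the third equation.

\underline{Sufficiency.} Assume (i) and (ii). By the observation, every strategy \eqref{family} is optimal. Inserting $w=\check v$ into \eqref{costrep} gives \eqref{value}.

\underline{Necessity.} Let $(\hat\Xi,\hat\Gamma,\hat v)$ be optimal. Let $u^{t,x}$ be the outcome of $(\hat\Xi,\hat\Gamma,0)$ at $(t,x)$ in the homogeneous problem. Let $u'$ be the outcome of $(\hat\Xi,\hat\Gamma,\hat v)$ at $(t,0)$ in the original problem. The outcome of $(\hat\Xi,\hat\Gamma,\hat v)$ at $(t,mx)$ is then $mu^{t,x}+u'$. For every control $u$,
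\[
m^{-2}J(t,mx;mu+u')\to J^0(t,x;u)\qquad(m\to\infty).
\]
Hence $u^{t,x}$ minimizes $J^0(t,x;\cdot)$, and (O) holds by Lemma~\ref{forward}.

Fix $(t_0,x)\in\cI$ and put $\bar u(r)=\hat\Xi(r)x(r)+\hat\Gamma_rx$. The minimizer $u_n$ in \eqref{telescope} satisfies $u_n(r)=\hat\Xi(r)X^n(r)+\hat\Gamma_r\Theta^I_r$ for $r\in I\in\Delta_n$. By \eqref{close},
\[
\|u_n-\bar u\|\le2\Bigl(\ep_n\|\hat\Xi\|_\infty+\delta_0\max_{I\in\Delta_n}\|\hat\Gamma\|_I\Bigr)(\|x\|+\|u_n\|).
\]
The first factor tends to zero, so $u_n\to\bar u$. Now \eqref{telescope} and \eqref{limit} yield
\[
F(\bar u)=\ip{\cV^{t_0}x}{x}\le F(u)\qquad\text{for all }u\in\cU(t_0,T).
\]
The equality is \eqref{bellman}. The inequality, with $t_0=0$, says that $\fR\ge0$ and $\fR\bar u+f=0$ a.e. The latter means that, for each $x\in H$,
\[
(\fR\hat\Xi+\fS)(r)\,x(r)+(\fR\hat\Gamma+\fB)_r\,x=0\qquad\text{for a.e.\ }r.
\]
Let $x$ run through the countably many $\bR^d$-valued polynomials with rational coefficients, and discard one null set of $r$. For each fixed $r$, the pairs $(x(r),x)$ are dense in $\bR^d\times H$. Therefore $(\hat\Xi,\hat\Gamma)$ satisfies \eqref{gain}.

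Lemma~\ref{algebra} now gives a regular solution with $\cP^t=\cV^t$, which proves (i). By the observation, the optimal strategy satisfies all of \eqref{three}. So (ii) holds and the strategy has the form \eqref{family}. By Corollary~\ref{unique}, the regular solution does not depend on the optimal strategy from which we started.
\end{proof}

\section{Strongly regular solvability of the Riccati--Volterra equation}\label{sec-strong}

A functional $G$ on a Hilbert space is \emph{uniformly convex} if there is $\lambda>0$ such that
\[
(1-\nu)G(u_1)+\nu G(u_2)-G((1-\nu)u_1+\nu u_2)\ge\lambda\nu(1-\nu)\|u_1-u_2\|^2
\]
for all $u_1,u_2$ and $\nu\in[0,1]$. For a quadratic form the left-hand side is $\nu(1-\nu)G(u_1-u_2)$. Thus uniform convexity of $J^0(0,0;\cdot)$ means that, for some $\lambda>0$,
\begin{equation}\label{coercive}
J^0(0,0;u)\ge\lambda\|u\|^2\qquad\text{for all }u\in\cU(0,T).
\end{equation}

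\begin{theo}[Hamaguchi--Wang]\label{main2}
Under Assumption~\ref{assum}, the functional $J^0(0,0;\cdot)$ is uniformly convex on $\cU(0,T)$ if and only if \eqref{riccati} has a strongly regular solution.
\end{theo}

\begin{proof}
Let $P$ be strongly regular, with $\fR\ge\lambda I_\ell$. Proposition~\ref{completion} for the homogeneous problem gives $J^0(0,0;u)\ge\lambda\|w\|^2$. Since $u$ is the outcome of $(\check\Xi,\check\Gamma,w)$, Lemma~\ref{forward} gives $\|u\|\le c\|w\|$. This proves uniform convexity.

Conversely, assume \eqref{coercive}. Extending controls by zero, we get $J^0(t,0;u)\ge\lambda\|u\|^2$ for all $t$ and all $u\in\cU(t,T)$. Also, $J^0(t,x;u)$ is a quadratic form in $(x,u)$, bounded uniformly in $t$. By the Lax--Milgram lemma it has a unique minimizer in $u$, which is linear in $x$ and of norm at most $c\|x\|$. So (O) holds.

Fix $t_0$, and first take $x=0$. By Lemma~\ref{dpp}, the summand of $J_n(u)$ for $I=(t,\tau)$ is the cost $J^0(t,0;\cdot)$ of an extension of $u|_I$. It is therefore at least $\lambda\|u\|_I^2$. By \eqref{freezeeq},
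\[
\bE\int_{t_0}^T\ip{\fR_nu}{u}\dd r=F_n(u)\ge(\lambda-c_0\ep_n)\|u\|^2\qquad\text{for all }u\in\cU(t_0,T).
\]
Hence $\fR_n\ge(\lambda-c_0\ep_n)I_\ell$ a.e.\ on $(t_0,T)$, and in the limit $\fR\ge\lambda I_\ell$. Since $t_0$ is arbitrary, $\Xi:=-\fR^{-1}\fS$ and $\Gamma:=-\fR^{-1}\fB$ satisfy $(\Xi,\Gamma,0)\in\cS$ and \eqref{gain}.

Now take any $x\in H$, and let $n$ be so large that $\fR_n-c_0\ep_nI_\ell\ge\frac\lambda2I_\ell$. By \eqref{telescope} and \eqref{freezeeq}, $\ip{\cV^{t_0}x}{x}$ lies between the two numbers
\[
\min_u\{F_n(u)\pm c_0\ep_n(\|x\|^2+\|u\|^2)\}=\int_{t_0}^T\{g_n-\ip{(\fR_n\pm c_0\ep_nI_\ell)^{-1}f_n}{f_n}\}\dd r\pm c_0\ep_n\|x\|^2.
\]
By \eqref{dominated}, both converge to
\[
\int_{t_0}^T\{g-\ip{\fR^{-1}f}{f}\}\dd r=F(-\fR^{-1}f).
\]
As $-\fR(r)^{-1}f(r)=\Xi(r)x(r)+\Gamma_rx$, this proves \eqref{bellman}. Lemma~\ref{algebra} yields a solution of \eqref{riccati} with $\cP^t=\cV^t$. It is strongly regular because $\fR\ge\lambda I_\ell$.
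\end{proof}

\begin{cor}
Suppose that Assumption~\ref{assum} holds and $J^0(0,0;\cdot)$ is uniformly convex. Then Problem (SVC) has exactly one optimal causal feedback strategy, namely $-\fR^{-1}(\fS,\fB,\kappa)$. This applies in particular if $R\ge\lambda I_\ell$ and $Q-S^\top R^{-1}S\ge0$ a.e.\ for some $\lambda>0$.
\end{cor}

\begin{proof}
By Theorem~\ref{main2}, $\fR$ has a bounded inverse. So condition (ii) of Theorem~\ref{main1} holds, and \eqref{family} is a single strategy. Under the stated conditions on the weights, $J^0(0,0;u)\ge\lambda\|v\|^2$ with $v=u+R^{-1}SX$. Lemma~\ref{forward} for the strategy $(-R^{-1}S,0,v)$ gives $\|u\|\le c\|v\|$, and uniform convexity follows.
\end{proof}

\begin{rem}
The proof in \cite{HW2} also shows that, under uniform convexity, the Lyapunov--Volterra iteration converges to the strongly regular solution. This by-product is not part of either theorem, and we do not reprove it.
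\end{rem}

\end{document}
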